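# Failure-Tolerant Sparsification of Observability Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse sampling strategy can estimate the initial state of a network accurately and still become useless when one sensor fails. We strengthen the frame sparsification theorem of Mousavi, Sun, and Motee so that it survives adversarial failures. Consider $m$ samples of an $n$-dimensional linear time-invariant network, and suppose that any $f$ sensors and any $g$ time slots may be lost after the selection is made. For an explicit $D\le 49(f+1)(g+1)n$ and every budget $D<k\le m$, a deterministic algorithm selects $k$ samples, without rescaling, in polynomially many arithmetic operations. Under every failure pattern, the frame matrix of the surviving selected samples is at least $(\sqrt k-\sqrt D)^2/m$ times that of all surviving samples. Thus $O(D/\epsilon^2)$ samples give the factor $(1-\epsilon)k/m$. If rescaling is allowed, $O(D/\epsilon^2)$ samples give a $(1\pm\epsilon)$-approximation under every pattern. Examples with $n\equiv3 \pmod 4$ and $f<n$ show that both counts have the optimal worst-case order for these matrix inequalities when $n^{-1/2}\le\epsilon\le1/8$.

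## I. Introduction

Redundant measurements serve two purposes in a networked system: they average out noise, and they replace data that never arrive. Sparsification methods usually account only for the first. They discard a sample when other samples carry the same information, even if all of those come from one device. A dead battery or a jammed channel can then destroy observability. We ask how many samples must be kept in order to retain both benefits.

In [1], Mousavi, Sun, and Motee describe space-time sampling strategies by observability frames. Their sparsification theorem [1, Thm. 5], which builds on [2], draws $O(n\log n/\epsilon^2)$ samples according to leverage scores. With probability at least $1/4$, the mean squared error grows by at most $4\bar\chi/(1-\epsilon)$, where $\bar\chi$ is an expectation determined by the sampling weights. Much more is known for a single frame. With rescaling, $O(n/\epsilon^2)$ samples suffice [3]. Without rescaling, subset selection [4], [5] and experimental design [6]–[8] give explicit and often sharp losses. Kadison–Singer partitions can now be computed in polynomial time [9], [10]. These guarantees assume that every selected sample is received.

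Observability after the removal of sensors is the basic condition of secure estimation [11]. In [12], resilient selection is treated for submodular objectives, with guarantees that depend on curvature. Fault-tolerant graph spanners are obtained in [13], [14], and in [15] for failures of whole color classes. The works closest to ours are [16], which studies fault-tolerant graph sparsifiers with polylogarithmic overhead, and [17], which constructs coresets that tolerate the removal of a bounded number of individual terms. In our setting the vectors are arbitrary, and one failure can remove arbitrarily many of them. For $f\ge1$ failures among the sensors $\Omega$, sampling by worst-case leverage scores and taking a union bound costs on the order of $fn(f\log|\Omega|+\log n)/\epsilon^2$ samples. We know of no earlier bound for this problem that is linear in $f$ and free of logarithms.

We prove such a bound, and we allow outages in time as well. Section IV shows that the observations surviving under the exponentially many failure patterns are all dominated by one computable matrix of trace $O((f+1)(g+1)n)$. This is the main new step. Section V uses this matrix to select samples with and without rescaling. Section VI gives lower bounds of matching order. For $f=g=0$ our sample counts have the orders already known from [3], [6], so the contribution is the simultaneous guarantee under failures. All proofs are in the Appendix.

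## II. Mathematical Notations

The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. We write $\mathbf X\preceq\mathbf Y$ if $\mathbf Y-\mathbf X$ is positive semi-definite, and $\mathbf X\prec\mathbf Y$ if it is positive definite. For an index set $U$, $\mathbf X_{UU}$ is the principal submatrix on $U$, and $\mathbf I_U$ is the diagonal projection onto the coordinates in $U$. The indicator of an event $\mathcal A$ is $1_{\mathcal A}$. Constants in $O(\cdot)$ are absolute. Running times count exact real arithmetic operations, including square roots.

## III. Problem Statement

Consider the network $\dot x=\mathbf Ax$ with unknown initial state $x_0\in\mathbb R^n$. A sampling strategy $\mathfrak S$ is a set of $m$ pairs $a=(i,t)$, where $i\in\Omega\subset\{1,\dots,n\}$ is a sensor and $t$ is a time. Sample $a$ equals $\langle x_0,\phi_a\rangle$ plus noise, where $\phi_a=\mathrm e^{\mathbf A^Tt}e_i$. The noises are independent, centered, and Gaussian with variance $\sigma^2$.

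Let $\Phi=(\phi_a)_{a\in\mathfrak S}$, let $\mathbf T$ be the matrix with rows $\phi_a^T$, and let $\mathbf S=\mathbf T^T\mathbf T$. The family $\Phi$ is a frame if $\mathbf S\succ0$. The estimation measures of [1] are
$$\rho_d(\Phi)=\sigma\sqrt{\operatorname{Tr}\mathbf S^{-1}},\qquad \rho_e(\Phi)=-\log\det\mathbf S .$$
We set both to $+\infty$ if $\Phi$ is not a frame.

Fix any partition of the sampling times into *slots*. A slot may be a single instant or a longer window.

**Definition 1.** Given integers $f,g\ge0$, a *failure pattern* $F$ consists of at most $f$ sensors and at most $g$ slots. A sample *survives* if neither its sensor nor its slot is in $F$. The set of survivors is $\mathfrak S^F$.

For weights $w\in\mathbb R_+^m$, put
$$\mathbf S_w^F=\sum_{a\in\mathfrak S^F}w_a\,\phi_a\phi_a^T .$$
We write $\Phi^F$ and $\mathbf S^F$ for the surviving family and its unweighted frame matrix. For a subfamily $\Phi_s$ indexed by $\mathfrak S_s\subset\mathfrak S$, the corresponding objects are $\Phi_s^F$ and $\mathbf S_s^F$.

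The *problem* is to choose a small $\Phi_s$ such that $\Phi_s^F$ is comparable to $\Phi^F$ for every $F$. The pattern may depend on $\Phi_s$. The estimator knows which samples are missing, but it cannot request new ones.

*Example 1.* Let $\mathbf B$ be the cyclic shift on $\mathbb R^n$, with one sign changed if necessary so that $\det\mathbf B=1$. Then $\mathbf B=\mathrm e^{\mathbf A}$ for a real skew-symmetric $\mathbf A$. At integer times, $\phi_{(i,t)}=\pm e_{i+t}$, with indices taken modulo $n$. We call this the *shift network*.

Sample it at sensors $1,2$ and times $0,\dots,n-1$, after multiplying the second state variable by a small $\eta>0$. In the original coordinates, the two sensors contribute the vectors $\pm e_j$ and $\pm\eta e_j$, so either sensor alone gives a frame. However, $q$ draws by leverage scores include a sample from sensor 2 with probability at most $q\eta^2$. The sparsifier of [1] therefore typically has no data left if sensor 1 fails.

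## IV. Characterization of Surviving Observations

Throughout the paper, let
$$\kappa_0=1,\qquad \kappa_j=7j\quad(j\ge1),\qquad D=\kappa_f\,\kappa_g\,n .$$

A random set that contains each sensor with probability about $1/(2f)$ avoids $f$ given sensors with constant probability. This observation underlies the spanner bounds in [13]–[15]. We need a version that reproduces every survivor exactly and uses a small sample space.

**Lemma 1.** *Let $L$ be a nonempty finite set and $f\ge0$. There is an explicit list of $O((|L|+f)^3)$ subsets of $L$ with the following property. Let $R$ be uniform on the list. For every $F\subset L$ with $|F|\le f$, there is a real function $\zeta$ of $R$ that vanishes whenever $R\cap F\ne\varnothing$ and satisfies*
$$\mathbb E\{\zeta\,1_{c\in R}\}=1,\qquad \mathbb E\{\zeta^2\,1_{c\in R}\}\le\kappa_f\qquad\text{for all }c\in L\setminus F .$$

Apply Lemma 1 independently to the sensors, with parameter $f$, and to the slots, with parameter $g$. Let $\mathcal R\subset\mathfrak S$ consist of the samples whose sensor and slot are both drawn. Given $p\in\mathbb R_+^m$, set $\mathbf T_p=\operatorname{diag}(p)^{1/2}\mathbf T$. Let $\mathbf P_{\mathcal R}$ be the orthogonal projection of $\mathbb R^m$ onto the range of $\mathbf I_{\mathcal R}\mathbf T_p$, and define
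$$\mathbf K=\kappa_f\kappa_g\,\mathbb E\{\mathbf P_{\mathcal R}\}.\tag{1}$$

**Proposition 1.** *The matrix $\mathbf K$ is positive semi-definite and $\operatorname{Tr}\mathbf K\le D$. For every failure pattern $F$ and every $x\in\mathbb R^n$, the vector $y=\mathbf I_{\mathfrak S^F}\mathbf T_px$ satisfies*
$$yy^T\preceq\|y\|^2\,\mathbf K.\tag{2}$$

The vectors $y$ in (2) may span all of $\mathbb R^m$, so they need not lie in a subspace of small dimension. The proposition places their normalizations in an ellipsoid of small trace, and this is enough for sparsification. The functions $\zeta$ appear only in the analysis, so computing $\mathbf K$ does not require listing the failure patterns.

## V. Frame Sparsification

### A. Sparsification Without Rescaling

A *fractional strategy with budget $k$* is a vector $p\in[0,1]^m$ with $\sum_ap_a\le k$. Algorithm 1 converts it into a set of distinct samples.

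> **Algorithm 1: Failure-Tolerant Sparsification**
>
> **Input:** $\Phi$, $f$, $g$, an integer $k>D$, and a fractional strategy $p$ with budget $k$.
>
> 1. Discard the samples with $p_a=0$. If at most $k$ remain, return them.
> 2. Compute $\mathbf K$ from (1). Set $u=1-\sqrt{D/k}$, $\mathbf\Pi=u\operatorname{diag}(p)$, and
> $$\mathbf H=\mathbf\Pi+\sqrt{k/D}\;(\mathbf I-\mathbf\Pi)^{1/2}\,\mathbf K\,(\mathbf I-\mathbf\Pi)^{1/2}.$$
> 3. Let $U$ be the set of remaining samples, and let $\mathfrak S_s=\varnothing$.
> 4. For $j=1,\dots,k$, compute $\mathbf Z=\big((\mathbf H^{-1})_{UU}-\tfrac jk\mathbf I\big)^{-1}$ and move an index $a$ maximizing $(\mathbf Z^2)_{aa}/\mathbf Z_{aa}$ from $U$ to $\mathfrak S_s$.
>
> **Output:** $\Phi_s=(\phi_a)_{a\in\mathfrak S_s}$.

**Theorem 1.** *Let $k>D$ be an integer and $p$ a fractional strategy with budget $k$. Algorithm 1 returns at most $k$ distinct samples such that*
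$$\mathbf S_s^F\succeq\Big(1-\sqrt{D/k}\Big)^2\,\mathbf S_p^F\qquad\text{for every failure pattern }F.\tag{3}$$

The uniform choice of $p$ gives the counterpart of [1, Thm. 5].

**Corollary 1.** *Let $D<k\le m$ and $p_a=k/m$ for all $a$. Then $\mathbf S_s^F\succeq m^{-1}(\sqrt k-\sqrt D)^2\,\mathbf S^F$ for every $F$. Whenever $\Phi^F$ is a frame, so is $\Phi_s^F$, and*
$$\frac{\rho_d(\Phi_s^F)}{\rho_d(\Phi^F)}\le\frac{\sqrt m}{\sqrt k-\sqrt D},\qquad 
\rho_e(\Phi_s^F)-\rho_e(\Phi^F)\le n\log\frac{m}{(\sqrt k-\sqrt D)^2}.$$

These bounds are explicit and hold with certainty for all patterns at once. For $k\ge4D/\epsilon^2$, the matrix factor is at least $(1-\epsilon)k/m$.

When some samples are much more informative than others, it is better to optimize $p$. For $\Box\in\{d,e\}$, let $\rho_\Box^*$ be the minimum of $\max_F\rho_\Box(\Psi^F)$ over all subfamilies $\Psi$ with at most $k$ elements.

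**Corollary 2.** *Let $k>D$ and $\rho_\Box^*<\infty$. Among fractional strategies with budget $k$, let $p$ minimize $\max_F\operatorname{Tr}(\mathbf S_p^F)^{-1}$ if $\Box=d$, or $\max_F(-\log\det\mathbf S_p^F)$ if $\Box=e$. Then, respectively,*
$$\max_F\rho_d(\Phi_s^F)\le\frac{\rho_d^*}{1-\sqrt{D/k}},\qquad 
\max_F\rho_e(\Phi_s^F)\le\rho_e^*-2n\log\big(1-\sqrt{D/k}\big).$$

Both programs are convex. They have one term per failure pattern, so their size is polynomial when $f$ and $g$ are fixed.

*Running Time Analysis:* Let $\ell$ be the number of slots. We may assume that $f<|\Omega|$ and $g<\ell$. The average (1) has $J=O(|\Omega|^3\ell^3)$ terms, and $J=O(|\Omega|^3)$ if $g=0$. Each projection costs $O(m^2n)$ operations and each greedy step costs $O(m^3)$. Given $p$, Algorithm 1 therefore takes $O(Jm^2n+km^3)$ operations. The exponents do not depend on $f$ or $g$.

*Remark 1.* Step 4 is a form of the barrier method of [3], applied to principal submatrices as in [18]. The factor in (3) has the same form as the one proved in [8] for a single frame with repetitions allowed, with $D$ in the role of the dimension.

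### B. Sparsification With Rescaling

**Theorem 2.** *For every $\epsilon\in(0,1)$, a deterministic polynomial-time algorithm finds $w\in\mathbb R_+^m$ with $O(D/\epsilon^2)$ nonzero entries such that*
$$(1-\epsilon)\,\mathbf S^F\preceq\mathbf S_w^F\preceq(1+\epsilon)\,\mathbf S^F\qquad\text{for every failure pattern }F.\tag{4}$$

The same weights serve all patterns. The proofs of Theorems 1 and 2 use only Proposition 1, so they apply to arbitrary vectors labeled by sensors and slots. They also extend to measurements that need two working devices, such as the edges of a graph.

**Corollary 3.** *Let $G$ be a simple graph on $n$ vertices with positive edge weights, let $1\le f<n$, and let $\epsilon\in(0,1)$. There is a reweighted subgraph $G'$ with $O(fn/\epsilon^2)$ edges whose Laplacians satisfy*
$$(1-\epsilon)\mathbf L_{G-F}\preceq\mathbf L_{G'-F}\preceq(1+\epsilon)\mathbf L_{G-F}$$
*for every set $F$ of at most $f$ vertices. It can be found with high probability in randomized polynomial time.*

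## VI. Fundamental Limits and Tradeoffs

We first determine the exact cost of preserving observability alone. The upper bound is an instance of the representative-set method of Lovász [19] (see also [20]). It gives no control of the estimation error.

**Proposition 2.**

*(i) Every $\Phi$ has a subfamily with at most $(f+1)(g+1)n$ elements such that $\Phi_s^F$ and $\Phi^F$ have the same span for all $F$.*

*(ii) If $f<n$, there is an observability frame with $(f+1)(g+1)n$ elements that remains a frame under every failure pattern, while none of its proper subfamilies does.*

*(iii) Sample the shift network at every sensor of $\Omega$ and at the times $0,\dots,N-1$, where $n$ divides $N$. Every subfamily with $k$ elements satisfies $\rho_d(\Phi_s)\ge\sqrt{m/k}\,\rho_d(\Phi)$ and $\rho_e(\Phi_s)\ge\rho_e(\Phi)+n\log(m/k)$.*

Hence the threshold $D$ in Corollary 1 is optimal up to a constant factor, and the leading terms of both losses cannot be reduced. The next result shows that the correction of order $\sqrt{D/k}$ in (3) is also necessary.

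**Theorem 3.** *Let $n\equiv3\pmod4$, $0\le f<n$, and $g\ge0$. There are an $n$-dimensional network and a strategy with $f+1$ sensors and $g+1$ slots such that every $\Phi^F$ is a frame and the following holds. For $0<\epsilon\le1/8$, put*
$$k_0=2^{-11}(f+1)(g+1)\,n\,\min\{n,\epsilon^{-2}\}.$$

*(i) If $k\ge1$ and a subfamily with at most $k$ elements satisfies $\mathbf S_s^F\succeq(1-\epsilon)\frac km\mathbf S^F$ for all $F$, then $k\ge k_0$.*

*(ii) Every $w\in\mathbb R_+^m$ satisfying (4) has at least $k_0$ nonzero entries.*

In the worst case, therefore, the costs of spatial tolerance, temporal tolerance, and accuracy multiply.

## VII. Discussion and Conclusion

Protection against $f$ sensor failures and $g$ outages multiplies the sample count for frame sparsification by $O((f+1)(g+1))$, and this order is attained. No logarithm of the number of failure patterns is paid.

Several questions remain. The constants in $D$ are not optimized. Theorem 3 concerns the matrix inequalities and uses slots with many instants. A better dependence on $\epsilon$ may be possible for $\rho_d$ or $\rho_e$ alone, or when each failure removes few samples (compare [17]). Finally, Algorithm 1 is slower than leverage-score sampling, and we have not evaluated it numerically.

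## Appendix: Proofs

*Proof of Lemma 1:* For $f=0$, take $R=L$ and $\zeta=1$.

Let $f\ge1$, and choose a power $\theta$ of $1/2$ with $1/4<f\theta\le1/2$. Let $Q$ be the least power of two with $Q\ge\max\{|L|,1/\theta\}$. Identify $L$ with a subset of the field $\mathbb F_Q$, and fix $B\subset\mathbb F_Q$ with $|B|=\theta Q$. For each of the $Q^3$ polynomials $h$ of degree at most two, list the set $R=\{c\in L:h(c)\in B\}$. By Lagrange interpolation, the indicators $X_c=1_{c\in R}$ are three-wise independent with mean $\theta$.

Fix $F$. Let $\mathcal A$ be the event $R\cap F=\varnothing$, and set $\beta=(1-f\theta)^{-1}\le2$. Let $\mathcal V$ be the span of the random variables $1$ and $X_c$, $c\notin F$. For $v\in\mathcal V$ and $c'\in F$, three-wise independence gives $\mathbb E\{v^2X_{c'}\}=\theta\,\mathbb E\{v^2\}$. Since $1_{\mathcal A}\ge1-\sum_{c'\in F}X_{c'}$,
$$\mathbb E\{v^21_{\mathcal A}\}\ge\beta^{-1}\,\mathbb E\{v^2\}.\tag{5}$$
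Thus $\mathbb E\{vv'1_{\mathcal A}\}$ is an inner product on $\mathcal V$, and there is $\xi\in\mathcal V$ with
$$\mathbb E\{\xi v1_{\mathcal A}\}=\mathbb E\{v\}\qquad\text{for all }v\in\mathcal V.\tag{6}$$
Set $\zeta=\xi1_{\mathcal A}/\theta$. It vanishes outside $\mathcal A$, and $v=X_c$ in (6) gives $\mathbb E\{\zeta X_c\}=1$.

It remains to bound the second moment. Let $\mu=\mathbb E\{\xi\}$. Taking $v=1$ and $v=\xi$ in (6) gives $\mathbb E\{\xi1_{\mathcal A}\}=1$ and $\mathbb E\{\xi^21_{\mathcal A}\}=\mu$. Hence $\mu\ge1$ by the Cauchy–Schwarz inequality. By (5) and $\beta/2\le1\le\mu$,
$$\operatorname{Var}\xi\le\beta\mu-\mu^2\le\beta-1.$$

Fix $c\notin F$, and let $\mathbb E_c$ denote expectation conditional on $X_c=1$. Under this conditioning, the other indicators remain pairwise independent with mean $\theta$. Since $\xi$ is affine in the indicators, its conditional variance is at most $\operatorname{Var}\xi$. Also, $\mathbb E_c\{\xi1_{\mathcal A}\}=1$, and $\alpha:=\mathbb E_c\{1_{\mathcal A}\}\ge1/\beta$. With $\tau=\mathbb E_c\{\xi\}$, we get
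$$\mathbb E_c\{\xi^21_{\mathcal A}\}=\mathbb E_c\{(\xi-\tau)^21_{\mathcal A}\}+2\tau-\alpha\tau^2\le\beta-1+\frac1\alpha\le2\beta-1.$$
Writing $z=f\theta$, we conclude that
$$\mathbb E\{\zeta^2X_c\}\le\frac{2\beta-1}{\theta}=f\Big(\frac1z+\frac2{1-z}\Big)\le7f.$$
The last step holds because the bracket is convex in $z$ and equals $20/3$ and $6$ at the endpoints of $[1/4,1/2]$. ∎

*Proof of Proposition 1:* Each $\mathbf P_{\mathcal R}$ is a projection of rank at most $n$, which gives the first two claims.

Fix $F$. Let $\zeta$ be the product of the functions supplied by Lemma 1 for the failed sensors and for the failed slots. If $\zeta\ne0$, then $\mathcal R\subset\mathfrak S^F$. By independence, every $a\in\mathfrak S^F$ satisfies
$$\mathbb E\{\zeta1_{a\in\mathcal R}\}=1,\qquad\mathbb E\{\zeta^21_{a\in\mathcal R}\}\le\kappa_f\kappa_g.\tag{7}$$
Since $y$ is supported on $\mathfrak S^F$, it follows that $y=\mathbb E\{\zeta\mathbf I_{\mathcal R}y\}$ and $\mathbb E\|\zeta\mathbf I_{\mathcal R}y\|^2\le\kappa_f\kappa_g\|y\|^2$. Moreover, $\zeta\mathbf I_{\mathcal R}y=\zeta\mathbf I_{\mathcal R}\mathbf T_px$ lies in the range of $\mathbf P_{\mathcal R}$. Hence, for every $b\in\mathbb R^m$,
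$$\langle b,y\rangle^2=\big(\mathbb E\langle\mathbf P_{\mathcal R}b,\zeta\mathbf I_{\mathcal R}y\rangle\big)^2\le\mathbb E\|\mathbf P_{\mathcal R}b\|^2\cdot\kappa_f\kappa_g\|y\|^2=\|y\|^2\,b^T\mathbf Kb.$$
This is (2). ∎

*Proof of Theorem 1:* If the algorithm stops in Step 1, then (3) follows from $p_a\le1$. We may therefore assume that all $p_a>0$ and that $m>k$. Put $\gamma=\sqrt{k/D}$, so that $u=1-1/\gamma$. The diagonal entries $\pi_a=up_a$ of $\mathbf\Pi$ lie in $(0,1)$. Thus $\mathbf H\succ0$ and
$$\operatorname{Tr}\mathbf H\le uk+\gamma D=k.$$

*The greedy loop.* Let $U_j$ be the set $U$ after $j$ iterations, and let $\mathbf Y_j=(\mathbf H^{-1})_{U_jU_j}-\frac jk\mathbf I$. We show by induction that
$$\mathbf Y_j\succ0,\qquad\operatorname{Tr}\mathbf Y_j^{-1}\le k.\tag{8}$$
This holds for $j=0$. Suppose that it holds for some $j<k$. Since $|U_j|\ge2$, every eigenvalue of $\mathbf Y_j^{-1}$ is strictly less than $k$. The matrix $\mathbf Z=(\mathbf Y_j-\mathbf I/k)^{-1}$ of the next iteration therefore exists and is positive definite. If its eigenvalues are $z_i$, the Cauchy–Schwarz inequality gives
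$$k\ge\operatorname{Tr}\mathbf Y_j^{-1}=\sum_i\frac{z_i}{1+z_i/k}\ge\frac{(\operatorname{Tr}\mathbf Z)^2}{\operatorname{Tr}\mathbf Z+\operatorname{Tr}(\mathbf Z^2)/k}.$$
Hence $\operatorname{Tr}\mathbf Z-\operatorname{Tr}(\mathbf Z^2)/\operatorname{Tr}\mathbf Z\le k$.

The matrix $\mathbf Y_{j+1}$ is obtained from $\mathbf Z^{-1}$ by deleting row and column $a$, so it is positive definite. By the Schur complement formula,
$$\operatorname{Tr}\mathbf Y_{j+1}^{-1}=\operatorname{Tr}\mathbf Z-(\mathbf Z^2)_{aa}/\mathbf Z_{aa}.$$
The largest ratio $(\mathbf Z^2)_{aa}/\mathbf Z_{aa}$ is at least $\operatorname{Tr}(\mathbf Z^2)/\operatorname{Tr}\mathbf Z$, which completes the induction. For the final set $U=U_k$, (8) gives
$$(\mathbf H^{-1})_{UU}\succ\mathbf I.\tag{9}$$

*The frame inequality.* Fix $F$ and $x$. By homogeneity, it suffices to treat $x^T\mathbf S_p^Fx=1$. Let $v=\mathbf I_{\mathfrak S^F}\mathbf Tx$, so that $\sum_ap_av_a^2=1$, and put $b_a=\sqrt{(1-\pi_a)p_a}\,v_a$. Proposition 1 gives $\mathbf H\succeq\mathbf\Pi+\gamma bb^T$. By the Sherman–Morrison formula,
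$$\mathbf H^{-1}\preceq\mathbf\Pi^{-1}-\frac{\mathbf\Pi^{-1}bb^T\mathbf\Pi^{-1}}{\lambda},\qquad\lambda=\frac1\gamma+b^T\mathbf\Pi^{-1}b=\frac{\|v\|^2}{u}-u.$$
Restricting to $U$ and using (9), we obtain
$$\big(\mathbf\Pi^{-1}bb^T\mathbf\Pi^{-1}\big)_{UU}\prec\lambda\,(\mathbf\Pi^{-1}-\mathbf I)_{UU}.$$
The left side has rank at most one and the right side is diagonal and positive definite. Therefore
$$\lambda>\sum_{a\in U}\frac{b_a^2}{\pi_a(1-\pi_a)}=\frac1u\sum_{a\in U}v_a^2.$$
It follows that $x^T\mathbf S_s^Fx=\|v\|^2-\sum_{a\in U}v_a^2>u^2$, which proves (3). ∎

*Proof of Corollaries 1 and 2:* If $\mathbf X\succeq c\mathbf Y\succ0$ with $c>0$, then $\operatorname{Tr}\mathbf X^{-1}\le c^{-1}\operatorname{Tr}\mathbf Y^{-1}$ and $-\log\det\mathbf X\le-\log\det\mathbf Y-n\log c$. Apply this to (3). For Corollary 1, use $\mathbf S_p^F=\frac km\mathbf S^F$. For Corollary 2, note that the indicator vector of an optimal subfamily is a feasible fractional strategy. ∎

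*Proof of Theorem 2:* We use the following extension of [3], due to Cohen, Nelson, and Woodruff [21]. Suppose that $\|\mathbf M\|\le1$, $\operatorname{Tr}(\mathbf M^T\mathbf M)\le D$ with $D\ge1$, and $\delta\in(0,1)$. Then a deterministic polynomial-time algorithm finds a diagonal $\mathbf W\succeq0$ with $O(D/\delta^2)$ nonzero entries such that $\|\mathbf M^T(\mathbf W-\mathbf I)\mathbf M\|\le\delta$.

Form $\mathbf K$ with all $p_a=1$, and factor $\mathbf I-(\mathbf I+\mathbf K)^{-1}=\mathbf M\mathbf M^T$. Then $\|\mathbf M\|\le1$ and $\operatorname{Tr}(\mathbf M^T\mathbf M)\le\operatorname{Tr}\mathbf K\le D$. Apply the cited result with $\delta=\epsilon/2$, and let $w$ be the diagonal of $\mathbf W$.

Let $y=\mathbf I_{\mathfrak S^F}\mathbf Tx$ be a unit vector. By (2),
$$\mathbf M\mathbf M^T\succeq\mathbf I-(\mathbf I+yy^T)^{-1}=\tfrac12yy^T.$$
Hence $y=\mathbf Mz$ for some $z$ with $\|z\|^2\le2$, and
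$$|x^T(\mathbf S_w^F-\mathbf S^F)x|=|y^T(\mathbf W-\mathbf I)y|\le\epsilon=\epsilon\,x^T\mathbf S^Fx.$$
The general case follows by scaling. If $y=0$, both quadratic forms vanish. ∎

*Proof of Corollary 3:* Let $\mathbf T$ be the weighted incidence matrix of $G$, with $m$ rows, so that $\mathbf T^T\mathbf T=\mathbf L_G$. Keep each vertex independently with probability $\theta=1/(f+1)$, and let $\mathcal R$ be the set of edges with both ends kept. Given $F$, let $\zeta=\theta^{-2}(1-\theta)^{-|F|}$ if no vertex of $F$ is kept, and $\zeta=0$ otherwise. Then (7) holds for the edges of $G-F$, with $\kappa=\theta^{-2}(1-\theta)^{-f}$ in place of $\kappa_f\kappa_g$. Thus $\mathbf K=\kappa\,\mathbb E\{\mathbf P_{\mathcal R}\}$ satisfies (2).

The rank of $\mathbf P_{\mathcal R}$ is at most the number of kept vertices, so $\operatorname{Tr}\mathbf K\le\kappa\theta n\le\mathrm e(f+1)n$. The proof of Theorem 2 now applies.

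By Hoeffding's inequality, polynomially many draws of $\mathcal R$ estimate every entry of $\mathbf K$ within $m^{-2}$ with high probability. Adding $\mathbf I/m$ to the estimate gives a matrix that dominates $\mathbf K$ and has trace at most $\operatorname{Tr}\mathbf K+2$. It can be used in place of $\mathbf K$. ∎

*Proof of Proposition 2:* (i) Label the slots by distinct integers. To a sample $a$ with sensor $i$ and slot $j$, assign
$$\psi_a=\phi_a\otimes(1,i,\dots,i^f)\otimes(1,j,\dots,j^g).$$
Choose $\mathfrak S_s$ so that its vectors $\psi_a$ form a basis of the span of all the $\psi_a$. Then $|\mathfrak S_s|\le(f+1)(g+1)n$.

Given $F$, let $q_1$ and $q_2$ be the monic polynomials whose simple roots are the failed sensors and the failed slots. Suppose that $x$ is orthogonal to $\Phi_s^F$. The number $\langle x,\phi_a\rangle q_1(i)q_2(j)$ is a fixed linear functional of $\psi_a$. It vanishes on $\mathfrak S_s$, and hence on $\mathfrak S$. Since $q_1(i)q_2(j)\ne0$ for survivors, $x$ is orthogonal to $\Phi^F$.

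(ii) Sample the shift network at sensors $1,\dots,f+1$ and times $0,\dots,(g+1)n-1$, with one slot per instant. Each sensor observes each coordinate $g+1$ times, so every $\Phi^F$ is a frame. Given $(i,t)$, fail the other $f$ sensors and the other $g$ times congruent to $t$ modulo $n$. Then $(i,t)$ is the only survivor not orthogonal to $e_{i+t}$, so it cannot be omitted.

(iii) Here $\mathbf S=\frac mn\mathbf I$ and $\operatorname{Tr}\mathbf S_s=k$. As in [1, Thm. 7], Jensen's inequality gives $\operatorname{Tr}\mathbf S_s^{-1}\ge n^2/k$ and $\det\mathbf S_s\le(k/n)^n$. ∎

*Proof of Theorem 3:* Write $n=2r+1$ with $r$ odd, and put $r'=r+2$. Then $r$ and $r'$ are coprime. Let $V$ be the space of real functions spanned by the sines and cosines of frequencies $2\pi j/r$ with $0\le j<r/2$, and $2\pi j/r'$ with $0\le j<r'/2$. It has dimension $n$ and is closed under shifts and differentiation. On the integers, its elements are exactly the sequences
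$$y(t)=\alpha(t\bmod r)+\beta(t\bmod r'),\qquad\alpha\in\mathbb R^r,\ \beta\in\mathbb R^{r'}.$$
The $n$ roots of unity involved are distinct, so $y\mapsto(y(0),\dots,y(n-1))$ is a bijection from $V$ to $\mathbb R^n$. Let $\mathbf A$ represent differentiation in these coordinates. The trajectories of the network are then $x_i(t)=y(t+i-1)$.

Use sensors $1,\dots,f+1$ and $g+1$ disjoint slots, each consisting of $rr'$ consecutive integers. Call the samples of one sensor in one slot a *cell*. There are $C=(f+1)(g+1)$ cells, and $m=Crr'$. Each cell is the survivor set of some failure pattern, and every pattern leaves at least one cell intact.

By the Chinese remainder theorem, the samples of a cell correspond bijectively to the edges of the complete bipartite graph $K_{r,r'}$. The edge $(i,j)$ observes $\alpha_i+\beta_j$. In particular, each cell determines $y$ and is a frame. Below we use $r\ge n/3$, $r'\ge n/2$, and $rr'\ge n^2/4$.

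(i) We use an Alon–Boppana test vector, as is done for a single frame in [7]. Put $\nu=k/m$. If $\nu>1/2$, then $k\ge Cn^2/8\ge k_0$, so assume $\nu\le1/2$. Some cell contains at most $\nu rr'$ selected samples. They form a subgraph $G$ satisfying
$$\sum_{(i,j)\in G}(\alpha_i+\beta_j)^2\ge(1-\epsilon)\,\nu\sum_{i,j}(\alpha_i+\beta_j)^2\qquad\text{for all }\alpha,\beta.\tag{10}$$

For a vertex $v$, let $\delta_v$ be its degree in $G$ divided by $\nu$ times its degree in $K_{r,r'}$. Testing (10) on one vertex gives $\delta_v\ge1-\epsilon$. On each side, the average of $\delta_v$ is at most $1$. Call $v$ *heavy* if $\delta_v>1+7\epsilon$, and *light* otherwise.

By Markov's inequality for $\delta_v-(1-\epsilon)$, at most one eighth of the vertices on each side are heavy. The heavy vertices on one side therefore meet at most $(1/8+\epsilon)\nu rr'\le\nu rr'/4$ edges. Since $G$ has at least $\frac78\nu rr'$ edges, at least $\frac38\nu rr'$ edges join two light vertices. Hence some light vertex $v$ on the side of size $r$ has a set $N$ of $h\ge\nu r'/4$ light neighbors.

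Take $\alpha=1_{\{v\}}/\sqrt{r'}$ and $\beta=-1_N/\sqrt{hr}$, and put $s=\sqrt{h/(rr')}$. Then (10) gives
$$2(1+7\epsilon)\nu-2s\ge(1-\epsilon)\,\nu\,(2-2s).$$
Thus $8\epsilon\nu\ge(1-\nu)s\ge s/2$. Since $s^2\ge\nu/(4r)$, we get $\nu\ge2^{-10}/(\epsilon^2r)$. Therefore $k=\nu Crr'\ge2^{-11}Cn/\epsilon^2\ge k_0$.

(ii) Fix a cell, and let $k'$ be the number of its nonzero weights $w_{ij}$. The unweighted form satisfies $\sum_{i,j}(\alpha_i+\beta_j)^2\le2r'(\|\alpha\|^2+\|\beta\|^2)$. By (4), the symmetric matrix of the form $\sum_{i,j}(w_{ij}-1)(\alpha_i+\beta_j)^2$ has norm at most $2\epsilon r'$. Its off-diagonal block $[w_{ij}-1]$ has rank at most $r$, so
$$\sum_{i,j}(w_{ij}-1)^2\le4\epsilon^2rr'^2.$$
Testing (4) on a constant signal gives $\sum_{i,j}w_{ij}\ge\frac78rr'$. If $k'\le rr'/4$, the sum of $w_{ij}-1$ over the support of $w$ is therefore at least $rr'/2$. The Cauchy–Schwarz inequality then gives $(rr')^2/(4k')\le4\epsilon^2rr'^2$. In either case,
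$$k'\ge\min\Big\{\frac{rr'}4,\frac r{16\epsilon^2}\Big\}\ge\frac{k_0}{C}.$$
Summing over the cells completes the proof. ∎
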